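# AN ELEMENTARY PROOF OF ASYMPTOTIC NORMALITY FOR NONPARAMETRIC RANK REGRESSION WITH CURRENT STATUS DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Honda (2004) estimated a difference $g(x)-g(0)$ of a regression function from current status data by a local linear version of the maximum rank correlation (MRC) estimator. We give a short, self-contained proof of his asymptotic normality theorem and of his theorems on bias and consistency. The assumptions are his: a scalar covariate, an error independent of the covariate and the examination time, smoothness and overlap conditions on the model, and any bandwidth with $h\to0$ and $nh\to\infty$. The theory of degenerate U-processes is not needed. The two parts of the criterion are monotone in the intercept, so it is enough to control the remainder on one finite grid, where a sixteenth moment is bounded by counting indices.

*Key words and phrases:* Current status data, maximum rank correlation estimator, local linear regression, asymptotic normality, two-sample U-statistic, monotonicity.

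## 1. Introduction

In a current status study each subject is examined once, and the record shows only whether failure has already occurred. Let $C$ be the examination time, $X$ a scalar covariate, and $g(X)+\epsilon$ the failure time, possibly after a monotone transformation. The data are $n$ independent copies of $(Y,C,X)$, where

$$Y=I\{g(X)+\epsilon\le C\}. \tag{1.1}$$

The target is $g(x)-g(0)$ at a fixed point $x\ne0$.

In econometrics (1.1) is a binary choice model. For a linear index, Han (1987) introduced the MRC estimator and Sherman (1993) found its limit law. Sherman's proof rests on a uniform bound for the degenerate part of a U-process; see also Nolan and Pollard (1987) and Sherman (1994). Subbotin (2007) bounded the error of the normal approximation. Fan *et al.* (2020) allowed the dimension to grow by proving a new maximal inequality for degenerate U-processes.

In statistics, linear regression with current status data was studied by Abrevaya (1999) and Groeneboom and Hendrickx (2018), among others. Honda (2004) removed the linearity of $g$ by localizing the MRC criterion. His function classes change with $n$, and their squared envelopes are not uniformly integrable. He therefore reworked an equicontinuity theorem of de la Peña and Giné (1999), using VC-subgraph classes, symmetrization and entropy bounds. Maximal inequalities such as those of Chen and Kato (2020) offer another route, but the same machinery then sits in the proof of the quoted inequality.

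We show that this machinery can be dropped. Put $N=nh$. The argument has three steps.

1. Given which observations fall in the two kernel windows, the criterion is proportional to a two-sample U-statistic with a bounded kernel.
2. That kernel is a sum of two functions, each monotone in the intercept. This reduces the supremum of the remainder to a maximum over $O(N^{15/4})$ grid points.
3. At each grid point, the normalized remainder has sixteenth moment $O(N^{-4})$.

Since $15/4<4$, Markov's inequality gives the uniform expansion. The bound holds on a fixed ball, so no preliminary rate of convergence is required. Apart from basic facts of integration and weak convergence, we quote only Scheffé's lemma and the Lindeberg central limit theorem.

The individual devices are classical. Combining monotonicity with a grid goes back to Bahadur (1966). The closest argument we know is that of Wendler (2011), who uses it with the decomposition of Hoeffding (1948) for U-quantiles, where the parameter is scalar. Our moment count is an elementary instance of the inequalities treated by Giné *et al.* (2000). Consistency is proved by the method of Wald (1949) with Han's identification argument, and the final comparison of two values of the criterion is the one in Sherman (1993). Our contribution is to combine these into a proof for the discontinuous three-parameter criterion below.

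The first three assumptions of Honda (2004) are as follows.

**A1.** $\epsilon$ is independent of $(C,X)$.

**A2.** $g$ is of class $C^2$ near $0$ and near $x$.

**A3.** $K$ is a bounded symmetric probability density whose support is compact and contains $[-1,1]$.

The estimator $\hat\beta$ is any measurable choice of a maximizer over $R^3$ of

$$
\begin{aligned}
\Gamma_n(\beta)={}&\frac1{n(n-1)h^2}\sum_{i\ne j}K\Big(\frac{X_i}h\Big)K\Big(\frac{X_j-x}h\Big)\\
&\times\big[I\{Y_i>Y_j\}I\{D_{ij}(\beta)>0\}+I\{Y_i<Y_j\}I\{D_{ij}(\beta)<0\}\big],
\end{aligned}\tag{1.2}
$$

where $D_{ij}(\beta)=C_i-C_j+\beta_1+\beta_2X_i/h-\beta_3(X_j-x)/h$. It estimates

$$\beta_0=(\beta_1^0,\,-hg'(0),\,-hg'(x))^\top,\qquad \beta_1^0=g(x)-g(0).$$

We write $\iota=(1,0,0)^\top$ and $\beta_*=\beta_1^0\iota$, so that $\beta_0\to\beta_*$ as $h\to0$.

Section 2 treats bias and consistency, and Section 3 asymptotic normality. The proofs of two lemmas are deferred to Section 4.

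## 2. Bias and consistency

Let $\Gamma(\beta)=\mathrm E\,\Gamma_n(\beta)$, and let $\beta_m$ denote its maximizer over $R^3$. Honda's remaining assumptions are these.

**A4.** $\epsilon$ has a bounded, continuous and positive density $f_\epsilon$, with distribution function $F_\epsilon$.

**A5.** Let $f_C(\cdot\mid X)$ be the conditional density of $C$. For independent $C_1\sim f_C(\cdot\mid0)$ and $C_2\sim f_C(\cdot\mid x)$, the convolution density of $C_2-C_1$ is positive on a neighborhood of $\beta_1^0$.

**A6.** Near $0$ and $x$, the covariate has a continuous positive density $f_X$.

**A7.** Uniformly for $\tilde x$ near $0$ and $x$, the function $f_C(c\mid\tilde x)$ and its $c$-derivative $f_C'(c\mid\tilde x)$ are bounded and dominated by an integrable function of $c$, and $f'_C$ is Lipschitz in $c$. For each $c$, the map $\tilde x\mapsto f_C(c\mid\tilde x)$ is continuous at $0$ and at $x$.

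Set $x_1=0$, $x_2=x$ and $q_k(e)=f_C(e+g(x_k)\mid x_k)$. A5 gives $\int q_1q_2>0$. By A4 and continuity,

$$f_\epsilon q_1q_2>0\quad\text{on some open interval }J. \tag{2.1}$$

With $\kappa=\int f_\epsilon q_1q_2$ and $\mu_2=\int t^2K(t)\,dt$, define the negative definite matrix

$$\Lambda=-f_X(0)f_X(x)\,\kappa\,\mathrm{diag}(1,\mu_2,\mu_2). \tag{2.2}$$

*Remark 2.1.* A5 and the positivity in A4 are used only through (2.1). Provided $f_\epsilon$ is bounded and continuous, the proofs therefore also cover Honda's alternative condition A4′, which is equivalent to (2.1).

**THEOREM 2.1.** *Assume A1–7 and let $h\to0$. For small $h$, $\beta_m$ exists and is unique. Moreover $\nabla\Gamma(\beta_0)=O(h^2)$, and*

$$\beta_m-\beta_0=-\Lambda^{-1}\nabla\Gamma(\beta_0)+o(h^2)=\frac{h^2\mu_2}2\{g''(x)-g''(0)\}\,\iota+o(h^2).$$

**THEOREM 2.2.** *Assume A1–7, $h\to0$ and $nh\to\infty$. Then $|\hat\beta-\beta_0|\to0$ in probability.*

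We first pass to two samples. Fix an integer $a$ such that $K$ vanishes outside $[-a,a]$. For $k=1,2$, let

$$\mathcal I_k=\{i:|X_i-x_k|\le ah\},\qquad n_k=\#\mathcal I_k,\qquad \pi_k=\mathrm P(|X-x_k|\le ah).$$

The two windows are disjoint for small $h$. Given $(\mathcal I_1,\mathcal I_2)$, the triples $(C_i,(X_i-x_k)/h,Y_i)$, $i\in\mathcal I_k$, form two independent i.i.d. samples $Z_{k1},\dots,Z_{kn_k}$. From now on $Z_k=(C_k,T_k,Y_k)$, $k=1,2$, denote independent generic members of these samples. The density of $Z_k$ on $R\times[-a,a]\times\{0,1\}$ is

$$\frac h{\pi_k}f_X(x_k+ht)\,f_k(c,t)\,p_k(c,t)^y\{1-p_k(c,t)\}^{1-y}, \tag{2.3}$$

where $f_k(c,t)=f_C(c\mid x_k+ht)$ and $p_k(c,t)=F_\epsilon(c-g(x_k+ht))$.

Put $W=(1,T_1,-T_2)^\top$ and $\omega=\pi_1\pi_2h^{-2}K(T_1)K(T_2)$. Define $\phi_\beta=\phi_\beta^++\phi_\beta^-$ by

$$
\begin{aligned}
\phi^+_\beta(Z_1,Z_2)&=\omega\,Y_1(1-Y_2)\,I\{C_1-C_2+\beta^\top W>0\},\\
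\phi^-_\beta(Z_1,Z_2)&=\omega\,(1-Y_1)Y_2\,I\{C_1-C_2+\beta^\top W<0\}.
\end{aligned}
$$

Writing $U_n\psi=(n_1n_2)^{-1}\sum_{i,j}\psi(Z_{1i},Z_{2j})$, we have

$$\Gamma_n(\beta)=\frac{n_1n_2}{n(n-1)\pi_1\pi_2}\,U_n\phi_\beta,\qquad \Gamma(\beta)=\mathrm E\,\phi_\beta. \tag{2.4}$$

Thus $\hat\beta$ maximizes $U_n\phi_\beta$, and $\Gamma$ is unaffected by the conditioning.

If $N\to\infty$, the binomial counts satisfy

$$n_k/N\to2af_X(x_k),\qquad k=1,2, \tag{2.5}$$

in probability. *We may therefore treat the index sets as nonrandom and assume (2.5).* Indeed, choose a tolerance in (2.5) that tends to zero slowly enough to be met with probability tending to one. A conditional limit that holds along every sequence of index sets within this tolerance holds uniformly over such sets, and hence unconditionally. The letter $M$ denotes finite constants that do not depend on $n$, on small $h$, or on the arguments of the functions being bounded.

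As $h\to0$ we have $\pi_k/h\to2af_X(x_k)$, so the densities (2.3) converge pointwise. Let $\mathrm E_0$ refer to the limit law, with $\omega=4a^2f_X(0)f_X(x)K(T_1)K(T_2)$. Under this law:

- $e_k=C_k-g(x_k)$ has density $q_k$, and $T_k$ is uniform on $[-a,a]$;
- $e_1,e_2,T_1,T_2$ are independent;
- $Y_k$ has conditional mean $F_\epsilon(e_k)$.

By Scheffé's lemma the densities converge in $L^1$. Hence, for functions of $(Z_1,Z_2)$,

$$|G_h|\le M\ \text{ and }\ G_h\to G_0\text{ pointwise}\quad\Longrightarrow\quad \mathrm E\,G_h\to\mathrm E_0G_0. \tag{2.6}$$

**LEMMA 2.1.** *Fix $\rho>0$. For small $h$, $\sup_{|\beta-\beta_*|\ge\rho}\Gamma(\beta)<\Gamma(\beta_*)$. If also $N\to\infty$, then $\sup_{|\beta-\beta_*|\ge\rho}U_n\phi_\beta<U_n\phi_{\beta_*}$ with probability tending to one.*

The proof is in Section 4.

**LEMMA 2.2.** *The four functions $\beta\mapsto\mathrm E\,\phi^\pm_\beta(z_1,Z_2)$ and $\beta\mapsto\mathrm E\,\phi^\pm_\beta(Z_1,z_2)$ have gradients that are bounded and Lipschitz, uniformly in $z_k$ and small $h$. The function $\Gamma$ is of class $C^2$, and $\nabla^2\Gamma(\beta)\to\Lambda$ as $(h,\beta)\to(0,\beta_*)$.*

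PROOF. Write $z_k=(c_k,t_k,y_k)$, and put $T_k=t_k$ in $\omega$ and $W$ whenever $z_k$ is held fixed. Integrating out $(C_2,Y_2)$ gives

$$
\begin{aligned}
\mathrm E\,\phi^+_\beta(z_1,Z_2)&=y_1\,\mathrm E\Big[\omega\int_{-\infty}^{c_1+\beta^\top W}\{(1-p_2)f_2\}(c,T_2)\,dc\Big],\\
\mathrm E\,\phi^-_\beta(z_1,Z_2)&=(1-y_1)\,\mathrm E\Big[\omega\int_{c_1+\beta^\top W}^{\infty}\{p_2f_2\}(c,T_2)\,dc\Big].
\end{aligned}
$$

The other two functions have the same form, with endpoint $c_2-\beta^\top W$ and integrands $p_1f_1$ and $(1-p_1)f_1$. All four integrands are uniformly bounded and Lipschitz in $c$ by A4 and A7, and $\omega$ and $W$ are bounded. This proves the first assertion.

Adding the two signs, we find that the gradients of $\mathrm E\,\phi_\beta(z_1,Z_2)$ and $\mathrm E\,\phi_\beta(Z_1,z_2)$ are

$$
\begin{aligned}
s_1(z_1;\beta)&=\mathrm E\big[\omega W\,\{(y_1-p_2)f_2\}(c_1+\beta^\top W,T_2)\big],\\
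s_2(z_2;\beta)&=\mathrm E\big[\omega W\,\{(p_1-y_2)f_1\}(c_2-\beta^\top W,T_1)\big].
\end{aligned}\tag{2.7}
$$

Both have mean $\nabla\Gamma(\beta)$. With $\tilde C=C_1+\beta^\top W$ and $d=p_1(C_1,T_1)-p_2(\tilde C,T_2)$, it follows that

$$\nabla\Gamma(\beta)=\mathrm E[\omega W\,d\,f_2(\tilde C,T_2)], \tag{2.8}$$

$$\nabla^2\Gamma(\beta)=\mathrm E\big[\omega WW^\top\{d\,f_2'(\tilde C,T_2)-f_\epsilon(\tilde C-g(x+hT_2))f_2(\tilde C,T_2)\}\big].$$

The last integrand is bounded and continuous in $\beta$. As $(h,\beta)\to(0,\beta_*)$, we have $d\to0$, and the expression in braces tends to $-f_\epsilon(e_1)q_2(e_1)$. By (2.6) and the symmetry of $K$, the Hessian tends to $\Lambda$. □

The same calculation at $h=0$ shows that $\Lambda$ is the Hessian of $\mathrm E_0\phi_\beta$ at $\beta_*$. This is how Honda (2004, (2.24)) expresses $\Lambda$.

PROOF OF THEOREM 2.1. By Lemma 2.2, $\Gamma$ is strictly concave on a fixed ball about $\beta_*$ for small $h$. Lemma 2.1 then shows that $\beta_m$ exists, is unique, and tends to $\beta_*$. Consequently

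$$0=\nabla\Gamma(\beta_m)=\nabla\Gamma(\beta_0)+\{\Lambda+o(1)\}(\beta_m-\beta_0). \tag{2.9}$$

At $\beta=\beta_0$, the two arguments of $F_\epsilon$ in $d$ differ by

$$g(x+hT_2)-g(hT_1)-\beta_0^\top W=\tfrac12h^2\{g''(x)T_2^2-g''(0)T_1^2\}+o(h^2),$$

uniformly in $T_1,T_2$. So $d/h^2$ is bounded and tends to $\frac12f_\epsilon(e_1)\{g''(x)T_2^2-g''(0)T_1^2\}$. By (2.6), (2.8) and the symmetry of $K$,

$$h^{-2}\nabla\Gamma(\beta_0)\to\tfrac12f_X(0)f_X(x)\,\kappa\mu_2\{g''(x)-g''(0)\}\,\iota.$$

Substitution in (2.9) gives the result. □

PROOF OF THEOREM 2.2. Lemma 2.1 and (2.4) give $\hat\beta\to\beta_*$ in probability, and $\beta_0\to\beta_*$. □

## 3. Asymptotic normality

Let $\nu_l=\int t^lK^2(t)\,dt$, and put

$$\sigma_1=\int F_\epsilon(1-F_\epsilon)\,q_1q_2^2,\qquad \sigma_2=\int F_\epsilon(1-F_\epsilon)\,q_1^2q_2,$$

$$\Sigma=f_X(0)f_X(x)\big\{f_X(x)\,\sigma_1\,\mathrm{diag}(\nu_0,\nu_2,0)+f_X(0)\,\sigma_2\,\mathrm{diag}(\nu_0,0,\nu_2)\big\}.$$

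This is the matrix $\Sigma$ of Honda (2004, Theorem 3.1) with the errors integrated out, by means of $F(1-F)^2+(1-F)F^2=F(1-F)$.

**THEOREM 3.1.** *Assume A1–7, $h\to0$ and $nh\to\infty$. Then*

$$\sqrt{nh}\,(\hat\beta-\beta_m)\xrightarrow{D}\mathrm N(0,\Lambda^{-1}\Sigma\Lambda^{-1}).$$

The linear term of the criterion is

$$\xi_n=\sum_{k=1}^2\frac1{n_k}\sum_{i=1}^{n_k}s_k(Z_{ki};\beta_m).$$

Its summands are centered, since $\nabla\Gamma(\beta_m)=0$. The following lemma, proved in Section 4, takes the place of the U-process theory.

**LEMMA 3.1.** *Under the assumptions of Theorem 3.1, define $r_n$ by*

$$U_n\phi_{\beta_m+u}-U_n\phi_{\beta_m}=\Gamma(\beta_m+u)-\Gamma(\beta_m)+u^\top\xi_n+r_n(u).$$

*Then $\sup_{|u|\le1}|r_n(u)|/(|u|^2+N^{-1})\to0$ in probability.*

PROOF OF THEOREM 3.1. *Step 1.* Since $\beta_m\to\beta_*$, (2.6) and (2.7) give the pointwise limits

$$
\begin{aligned}
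s_1(Z_1;\beta_m)&\to 2af_X(0)f_X(x)\,K(T_1)\,(1,T_1,0)^\top\{Y_1-F_\epsilon(e_1)\}\,q_2(e_1),\\
s_2(Z_2;\beta_m)&\to 2af_X(0)f_X(x)\,K(T_2)\,(1,0,-T_2)^\top\{F_\epsilon(e_2)-Y_2\}\,q_1(e_2).
\end{aligned}
$$

By (2.6) again, their covariance matrices tend to $2af_X^2(0)f_X^2(x)$ times $\sigma_1\mathrm{diag}(\nu_0,\nu_2,0)$ and $\sigma_2\mathrm{diag}(\nu_0,0,\nu_2)$, respectively. With (2.5), this yields $\mathrm{Var}(\sqrt N\xi_n)\to\Sigma$. The summands of $\sqrt N\xi_n$ are independent, centered and bounded by $MN^{-1/2}$. The Lindeberg theorem therefore gives

$$\sqrt N\,\xi_n\xrightarrow{D}\mathrm N(0,\Sigma). \tag{3.1}$$

*Step 2.* Put $\hat u=\hat\beta-\beta_m$ and $\tilde u=-\Lambda^{-1}\xi_n$. Then $\hat u=o_p(1)$ by Section 2, and $\tilde u=O_p(N^{-1/2})$ by (3.1). By Lemma 2.2,

$$\Gamma(\beta_m+u)-\Gamma(\beta_m)=\tfrac12u^\top\Lambda u+o(|u|^2)\quad\text{as }(h,u)\to0.$$

Apply Lemma 3.1 at $\hat u$ and at $\tilde u$, subtract, and use $\xi_n=-\Lambda\tilde u$. Since $\hat\beta$ is a maximizer,

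$$0\le U_n\phi_{\hat\beta}-U_n\phi_{\beta_m+\tilde u}=\tfrac12(\hat u-\tilde u)^\top\Lambda(\hat u-\tilde u)+o_p\big(|\hat u|^2+|\tilde u|^2+N^{-1}\big).$$

The error term is $o_p(|\hat u-\tilde u|^2+N^{-1})$, and $\Lambda$ is negative definite. Hence $\hat u-\tilde u=o_p(N^{-1/2})$, and the theorem follows from (3.1). □

*Remark 3.1.* If in addition $nh^5=O(1)$, Theorems 2.1 and 3.1 give

$$\sqrt{nh}\Big[\hat\beta_1-\beta_1^0-\frac{h^2\mu_2}{2}\{g''(x)-g''(0)\}\Big]\xrightarrow{D}\mathrm N\Big(0,\ \frac{\nu_0}{\kappa^2}\Big\{\frac{\sigma_1}{f_X(0)}+\frac{\sigma_2}{f_X(x)}\Big\}\Big).$$

## 4. Technical proofs

PROOF OF LEMMA 2.1. We compactify the parameter space. For a unit vector $\theta=(\lambda,v)\in[0,1]\times R^3$, let $\chi_\theta$ be the kernel $\phi_\beta$ with $C_1-C_2+\beta^\top W$ replaced by

$$L_\theta=\lambda(e_1-e_2)+v^\top W.$$

Since $e_1-e_2=C_1-C_2+\beta_1^0$, we have $\phi_\beta=\chi_\theta$ when $\theta$ is proportional to $(1,\beta-\beta_*)$. In particular, $\beta_*$ corresponds to $\theta_*=(1,0)$.

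Under the limit law, $L_\theta\ne0$ almost surely for each $\theta$. Thus $\chi_\theta=\omega(Y_1-Y_2)I\{L_\theta>0\}+\omega(1-Y_1)Y_2$ almost surely, and

$$\mathrm E_0\chi_{\theta_*}-\mathrm E_0\chi_\theta=\mathrm E_0\big[\omega\,|F_\epsilon(e_1)-F_\epsilon(e_2)|\,I\{(e_1-e_2)L_\theta<0\}\big].$$

If $\theta\ne\theta_*$, then $v\neq0$, so $v^\top W\ne0$ almost surely. Given $W$ with $\omega>0$, the integrand is positive whenever $e_1,e_2\in J$ and $e_1-e_2$ lies strictly between $0$ and $-v^\top W$. By (2.1) this event has positive probability. Hence $\mathrm E_0\chi_\theta<\mathrm E_0\chi_{\theta_*}$.

For an open neighborhood $B$ of $\theta$, put $\bar\chi_B=\sup_{\theta'\in B}\chi_{\theta'}$. This is measurable because $\chi_{\theta'}$ is lower semicontinuous in $\theta'$. As $B$ shrinks to $\theta$, it decreases almost surely to $\chi_\theta$, because $L_\theta\neq0$. So every $\theta\ne\theta_*$ has a neighborhood $B$ with $\mathrm E_0\bar\chi_B<\mathrm E_0\chi_{\theta_*}$. Finitely many of these cover the compact set $\{\lambda\le(1+\rho^2)^{-1/2}\}$, which contains the images of all $\beta$ with $|\beta-\beta_*|\ge\rho$.

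Let $\psi$ be $\chi_{\theta_*}$ or one of these finitely many $\bar\chi_B$. Then $\mathrm E\psi\to\mathrm E_0\psi$ by (2.6), which proves the first assertion. Also $\mathrm{Var}(U_n\psi)\le M/N$, since terms with no common index are independent. Thus $U_n\psi\to\mathrm E_0\psi$ in probability, which proves the second. □

Lemma 3.1 requires one moment bound. Write $\|\cdot\|$ for the $L^{16}$ norm.

**LEMMA 4.1.** *Assume (2.5) and $N\to\infty$.*

(i) *If $\mathrm E\,\psi(Z_k)=0$ and $|\psi|\le b$, then $\|n_k^{-1}\sum_i\psi(Z_{ki})\|\le MbN^{-1/2}$.*

(ii) *Let $\delta\ge1/N$. Suppose that, for all $z_1,z_2$,*

$$\mathrm E\,\psi(z_1,Z_2)=\mathrm E\,\psi(Z_1,z_2)=0,\qquad|\psi|\le M_0,\qquad\mathrm E|\psi(z_1,Z_2)|\le M_0\delta.$$

*Then $\|U_n\psi\|\le M\delta^{1/2}/N$, where $M$ depends on $\psi$ only through $M_0$.*

PROOF. Expand the sixteenth power of the sum. A product in which some observation appears exactly once has mean zero. Every other product involves at most eight observations from each sample. In (i) there are at most $MN^8$ such products, which proves the claim.

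In (ii), at most $MN^{8+l}$ of them involve exactly $l\le8$ observations from the second sample. In such a product, keep one factor for each of these $l$ observations and bound the other factors by $M_0$. Given the first sample, the retained factors are independent, and each has absolute mean at most $M_0\delta$. Therefore

$$\mathrm E(U_n\psi)^{16}\le MN^{-32}\,N^8\sum_{l=1}^8(N\delta)^l\le MN^{-16}\delta^8.\qquad\square$$

PROOF OF LEMMA 3.1. We treat $\phi^+$. The argument for $\phi^-$ is identical with the monotonicity reversed, and $r_n$ is the sum of the two remainders.

Put $\psi_u=\phi^+_{\beta_m+u}-\phi^+_{\beta_m}$, with projections

$$\psi_{u,1}(z_1)=\mathrm E\,\psi_u(z_1,Z_2),\qquad\psi_{u,2}(z_2)=\mathrm E\,\psi_u(Z_1,z_2).$$

Let $s_k^+$ be the gradient of $\psi_{u,k}$ at $u=0$. Write $G_kf=n_k^{-1}\sum_if(Z_{ki})-\mathrm Ef(Z_k)$, and define

$$r(u)=U_n\psi_u-\mathrm E\,\psi_u-u^\top(G_1s_1^++G_2s_2^+),\qquad\delta(u)=|u|+N^{-1/2}.$$

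It suffices to show that $\sup_{|u|\le1}|r(u)|/\delta(u)^2\to0$ in probability.

Let $L=1+2a$, so that $|v^\top W|\le L\max_l|v_l|$ for every $v\in R^3$. Since $\iota^\top W=1$, the definition of $\phi^+$ gives

$$\psi_{b-L\tau\iota}\le\psi_u\le\psi_{b+L\tau\iota}\qquad\text{whenever }\max_l|u_l-b_l|\le\tau. \tag{4.1}$$

*Step 1: a fixed $u$.* Taking $b=0$ and $\tau=|u|$ in (4.1), we get $|\psi_u|\le\psi_{L|u|\iota}-\psi_{-L|u|\iota}$. Lemma 2.2 therefore gives

$$\mathrm E|\psi_u(z_1,Z_2)|\le M|u|,\qquad|\psi_{u,k}|\le M|u|,\qquad|\psi_{u,k}-u^\top s_k^+|\le M|u|^2.$$

With $\tilde\psi_u=\psi_u-\psi_{u,1}-\psi_{u,2}+\mathrm E\,\psi_u$, we have the identity

$$r(u)=U_n\tilde\psi_u+\sum_{k=1}^2G_k(\psi_{u,k}-u^\top s_k^+).$$

Part (ii) of Lemma 4.1 applies to $\tilde\psi_u$ with $\delta=\delta(u)$, and part (i) applies to the other two terms. Since $\delta(u)\ge N^{-1/2}$,

$$\|r(u)\|\le M\{\delta(u)^{1/2}N^{-1}+\delta(u)^2N^{-1/2}\}\le MN^{-1/4}\delta(u)^2. \tag{4.2}$$

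*Step 2: the grid.* Take $\tau=N^{-5/4}$ and $\mathcal B=\{b\in\tau\mathbb Z^3:|b|\le2\}$. This set has at most $MN^{15/4}$ points. Put $R_n=\max_{b\in\mathcal B}|r(b)|/\delta(b)^2$. By (4.2),

$$\mathrm E\,R_n^{16}\le MN^{15/4}N^{-4}\to0. \tag{4.3}$$

*Step 3: between grid points.* Given $|u|\le1$, let $b$ be a nearest point of $\tau\mathbb Z^3$ and put $u_\pm=b\pm L\tau\iota$. For large $N$, uniformly in $u$, we have $u_\pm\in\mathcal B$, $|u_\pm-u|\le M\tau$ and $\delta(u_\pm)\le2\delta(u)$. By (4.1),

$$U_n\psi_{u_-}\le U_n\psi_u\le U_n\psi_{u_+}.$$

The other terms of $r$ are Lipschitz in $u$ with a nonrandom constant $M$, by Lemma 2.2. Hence

$$r(u_-)-M\tau\le r(u)\le r(u_+)+M\tau.$$

As $\tau\le N^{-1/4}\delta(u)^2$, we conclude that

$$\sup_{|u|\le1}\frac{|r(u)|}{\delta(u)^2}\le4R_n+MN^{-1/4}.$$

The right side tends to zero in probability by (4.3) and Markov's inequality. □
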